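\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Finite Stay-in-a-Set Games Have\\ Stationary $\eps$-Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every finite stochastic game in which all players have safety
objectives has a stationary $\eps$-Nash equilibrium for every $\eps>0$. This
settles a question of Hansen and Raskin, who showed that the statement fails
for $\eps=0$. For a fixed game, all non-zero probabilities in our equilibria
are $\Omega(\eps^2)$. A family of three-player turn-based games shows that no
exponent smaller than~$2$ works for all games.
\end{abstract}

\section{Introduction}

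In a stochastic game the players jointly steer a random process through a set
of states. The simplest strategies are the \emph{stationary} ones, which look
only at the current state, and a basic problem is to determine when they
suffice. For discounted payoffs they always do, by the theorems of
Shapley~\cite{Shapley} in the zero-sum case and of Fink~\cite{Fink} and
Takahashi~\cite{Takahashi} in general. Here and below, games have finitely
many players, states and actions.

Without discounting the answer depends on the objectives.
Everett~\cite{Everett} found stationary $\eps$-optimal strategies in zero-sum
recursive games. Non-zero-sum recursive games, however, may lack stationary
$\eps$-Nash equilibria, as shown by Flesch, Thuijsman and Vrieze~\cite{FTV}.
By an example of Simon~\cite{Simon}, this can happen for two players with
non-negative payoffs, and hence for reachability objectives.

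We consider safety objectives. A \emph{stay-in-a-set game} has players
$1,\dots,n$, a set of states $S$, and a safe set $G_i\subseteq S$ for each
player. At state $s$ the players simultaneously choose actions
$a_i\in A_i(s)$, and the next state is $t$ with probability $q(t\mid s,a)$.
The payoff of Player~$i$ is the probability that all states of the play lie
in $G_i$. Play continues after a player has lost, and that player keeps
acting. The game is \emph{turn-based} if at most one player has a choice at
each state. A strategy profile is an \emph{$\eps$-Nash equilibrium from $s$}
if, with play starting at $s$, no player can gain more than $\eps$ by
switching to another strategy, which may depend on the whole history. The
\emph{patience} of a profile is the reciprocal of the least non-zero
probability it uses.

Secchi and Sudderth~\cite{SS} proved that every stay-in-a-set game has a Nash
equilibrium, in strategies that remember which players have lost. Chatterjee,
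Hansen and Ibsen-Jensen~\cite{CHI} showed that with such strategies
exponential patience suffices for an $\eps$-Nash equilibrium, and that
exponential patience is sometimes necessary. Hansen and Raskin~\cite{HR}
showed that the memory cannot be removed from exact equilibria: they gave a
two-player turn-based game with no stationary Nash equilibrium. Their game
does have stationary $\eps$-Nash equilibria of patience $O(1/\eps)$. They
asked whether stationary $\eps$-Nash equilibria always exist, and left this
open even for two-player turn-based games. Recently Alluwaym, Main and
Schewe~\cite{AMS} obtained exact stationary subgame-perfect equilibria for a
class of objectives that includes safety, when the game is both turn-based
and deterministic.

We answer the question of Hansen and Raskin, and we determine how far their
negative result can be pushed. First, with a third player, stationary
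strategies may need patience of much larger order than $1/\eps$.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is a three-player turn-based stay-in-a-set game
$\calG_k$, with a given initial state, and a constant $c_k>0$ such that, for
all sufficiently small $\eps>0$, every stationary $\eps$-Nash equilibrium from
that state has patience at least $c_k\,\eps^{-2+1/(k+1)}$.
\end{theorem}

In particular $\calG_k$ has no stationary Nash equilibrium. Our main result
is that stationary $\eps$-Nash equilibria nevertheless always exist, and that
the exponent never has to exceed~$2$.

\begin{theorem}\label{thm:upper}
Consider a stay-in-a-set game, not necessarily turn-based, with $n$ players,
$d$ states, at most $m$ actions per player and state, and all non-zero
transition probabilities at least $\delta$. For every $0<\eps\le1$ there is a
stationary profile that is an $\eps$-Nash equilibrium from every state and has
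patience at most
\[
  8m(n+1)d^2\,(m^n/\delta)^{(n+1)d}\cdot\eps^{-2}.
\]
\end{theorem}

This profile is also a subgame-perfect $\eps$-equilibrium: after any history,
players who have lost cannot gain, and the others face the game started at
the current state. An exponential dependence on $d$ is unavoidable by the
lower bound of~\cite[Section~6.2]{CHI}.

The games $\calG_k$ are built around the conflict used in~\cite{HR}. The
proof of Theorem~\ref{thm:upper} starts by fixing the actions of coalitions
that can stay safe whatever the others do. This extends a step taken for
single players in~\cite{AMS}, where players who cannot win also randomize
uniformly. We then impose minimum probabilities on actions, as in Selten's
perturbed games~\cite{Selten}. The new ingredients are that these minimum
probabilities depend on the players' best-reply values inside the fixed point
argument, and a bound on the duration of play that does not deteriorate as
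the perturbation shrinks.

\section{The game}

We first describe $\calG_k$ informally. As in~\cite{HR}, Player~1 would like
play to continue forever. Player~2 has to deter this by ending the game at a
state $h$ with positive probability, but in an $\eps$-Nash equilibrium this
may happen in only an $O(\eps)$ fraction of the plays. We place $h$ on a loop
that is traversed many times, so that the probability per visit must be much
smaller still. Player~1 can leave the loop in one move, and Player~3 by $k$
consecutive moves. Each of these $k$ moves costs Player~3 an amount
proportional to the exit rate of Player~1. The choices of Player~2 outside
the loop keep the two exit rates comparable, and so both must be small.

The $k+6$ \emph{decision states} are listed in Table~\ref{tab:game}. The
initial state moves to a uniformly random decision state. All these states
are safe for everyone. Two further states $\ell_3$ and $\ell_{23}$ lead
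directly to $h$. The first is unsafe only for Player~3, and the second only
for Players~2 and~3. Finally, for each set $J$ of players there is an
absorbing state that is safe exactly for the members of~$J$. To \emph{end
with} $(\pi_1,\pi_2,\pi_3)$ means to move to such a state, where each
Player~$i$ is put in $J$ independently with probability $\pi_i$.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|l|l}
State & Player & First action & Second action\\ \hline
$h$   & 2 & end with $(0.6,\,0.16,\,0)$ & go to $b_1$\\
$b_j$ & 3 & go to $b_{j+1}$ & go to $g$ with prob.\ $1/j$, else to $\ell_3$\\
$g$   & 1 & go to $c$ or $e$, with prob.\ $1/2$ each & go to $\ell_3$\\
$c$   & 2 & end with $(1,\,0.65,\,0.5)$
          & end with $(0,1,1)$ with prob.\ $1/2$, else go to $\ell_3$\\
$e$   & 2 & end with $(0,\,0.1,\,0)$ & go to $r$\\
$f$   & 2 & end with $(1,\,0.02,\,1)$ & go to $r$\\
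$r$   & 1 & end with $(0.7,\,0.2,\,0)$ & go to $\ell_{23}$
\end{tabular}
\caption{The game $\calG_k$. Here $1\le j\le k$ and $b_{k+1}=f$.}
\label{tab:game}
\end{table}

A stationary profile $\sigma$ is given by the probability $p_s$ of the first
action at each decision state~$s$. If $\sigma$ is an $\eps$-Nash equilibrium
from the initial state, it is a $(k+6)\eps$-Nash equilibrium from each
decision state. Constant factors do not matter for Theorem~\ref{thm:lower},
so for the rest of this section we assume that $\sigma$ is an $\eps$-Nash
equilibrium from every decision state. Constants in $O(\cdot)$ depend only on
$k$, and $\eps$ is sufficiently small in terms of $k$.

\subsection{Payoff analysis}

Let $u_i(s)$ be the payoff of Player~$i$ under $\sigma$ from $s$, and put
\[
  U_i=u_i(h),\qquad V_i=\tfrac12\bigl(u_i(c)+u_i(e)\bigr).
\]
We have $u_3(c)=1/2$, $u_3(e)=0$, $u_3(g)=p_g/4$ and $u_3(f)=p_f$. When
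followed by $\sigma$, the two actions at a state thus give the following
payoffs to the player who moves there.
\[
\begin{array}{l|cccccc}
 & g & r & c & e & f & b_j\\ \hline
\text{first}  & V_1 & 0.7 & 0.65 & 0.1 & 0.02 & u_3(b_{j+1})\\
\text{second} & U_1 & U_1 & (1+U_2)/2 & 0.2p_r & 0.2p_r & p_g/(4j)
\end{array}
\]
If an action at $s$ has probability $p$ and pays $\Delta$ less than the other
action, then $p\Delta\le\eps$. We call this the \emph{comparison at $s$}. For
Player~1 we also record
\begin{gather*}
 u_1(c)=p_c+(1-p_c)U_1/2,\qquad u_1(e)=(1-p_e)u_1(r),\\
 u_1(f)=p_f+(1-p_f)u_1(r),\qquad 0.7-\eps\le u_1(r)\le\max(0.7,U_1).
\end{gather*}
Player~1 secures $0.6$ from $h$ by never using the first action at $g$, and
Player~2 can use the first action at $h$, $c$ and $e$. Hence
\begin{equation}\label{eq:guarantee}
  U_1\ge0.6-\eps,\qquad U_2\ge0.16-\eps,\qquad V_2\ge0.375-\eps .
\end{equation}

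The \emph{loop} is the set $\{h,b_1,\dots,b_k,g,\ell_3\}$. For play from
$b_1$, let $x$ be the probability of leaving the loop at $g$ before reaching
$h$, and let $y$ be the probability of leaving it at $b_k$ before reaching
$h$. Then
\[
  (1-p_{b_1})p_g\le x\le p_g,\qquad y=p_{b_1}\cdots p_{b_k}.
\]
A traversal of the loop from $h$ leaves it with probability
$\rho=p_h+(1-p_h)(x+y)$.

We claim that $\rho>0$. Otherwise $p_h=0$ and play from $h$ stays in the loop
forever, so $U_1=1$ and $U_3=0$. The comparison at $r$ gives $p_r=O(\eps)$,
and then the comparison at $f$ gives $p_f=1-O(\eps)$. But Player~3 obtains
$p_f$ from $h$ by always using the first action, a contradiction.

Play from $h$ therefore first leaves the loop at $h$, $g$ or $b_k$, with
respective probabilities
\[
  \zeta=p_h/\rho,\qquad \xi=(1-p_h)x/\rho,\qquad \eta=(1-p_h)y/\rho,
\]
which sum to $1$. The loop is safe for Players~1 and~2, so
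\begin{equation}\label{eq:shares}
  U_1=0.6\,\zeta+\xi V_1+\eta\,u_1(f),\qquad
  U_2=0.16\,\zeta+\xi V_2+\eta\,u_2(f).
\end{equation}
For $i=1,2$, let $M_i$ be the payoff from $h$ when Player~$i$ uses only second
actions until the loop is left, and follows $\sigma$ afterwards. Then
$M_i\le U_i+\eps$. Such a deviation closes one exit and preserves the relative
probabilities of the other two, so $U_1=\xi V_1+(1-\xi)M_1$ and
$U_2=0.16\,\zeta+(1-\zeta)M_2$. It follows that
\begin{equation}\label{eq:wait}
  \xi\,(U_1-V_1)\le\eps,\qquad \zeta\,(M_2-0.16)\le\eps .
\end{equation}
Here $M_2=\bigl(xV_2+y\,u_2(f)\bigr)/(x+y)$ if $x+y>0$, and $M_2=1$ otherwise.

\subsection{No stationary equilibrium of small patience}

\begin{lemma}\label{lem:deter}
If $p_r\le0.3$ or $x\ge10y$, then $p_g=O(\eps)$ and $\xi=O(\eps)$.
\end{lemma}
\begin{proof}
By the comparison at $g$ and~\eqref{eq:wait}, it suffices to show that
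$V_1\le U_1-0.1+O(\eps)$.

If $p_r\le0.3$, the comparison at $e$ gives $p_e=1-O(\eps)$. Thus
$V_1\le0.5+O(\eps)$, which is enough by~\eqref{eq:guarantee}.

If $x\ge10y$, then $M_2\ge\frac{10}{11}V_2\ge0.34-\eps$, so
$U_2\ge0.34-2\eps$. The comparison at $c$ gives $p_c=O(\eps)$. Since
$u_1(e)\le\max(0.7,U_1)\le U_1+0.1+\eps$, we get
$V_1\le\frac34U_1+0.05+O(\eps)$. This is again enough
by~\eqref{eq:guarantee}.
\end{proof}

\begin{lemma}\label{lem:positive}
We have $p_f\le25\eps$, $U_1\le0.7+O(\eps)$ and $p_h>0$.
\end{lemma}
\begin{proof}
Suppose that $p_r\le0.3$. Then $u_2(f)\le0.06$, and $\xi=O(\eps)$ by
Lemma~\ref{lem:deter}. By~\eqref{eq:guarantee} and~\eqref{eq:shares} we have
$0.16-\eps\le U_2\le0.16-0.1\eta+\xi$, so $\eta=O(\eps)$ and
$U_1=0.6+O(\eps)$. The comparison at $r$ now gives $p_r=1-O(\eps)$, a
contradiction.

Hence $p_r>0.3$, and the comparisons at $f$ and $r$ give the first two
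claims. Suppose that $p_h=0$ and let Player~1 always use the second action.
Play from $h$ then either never ends or ends at $f$. Player~1 obtains
payoff~$1$, contradicting the bound on $U_1$.
\end{proof}

\begin{lemma}\label{lem:product}
For $1\le j\le k$ we have $p_g\,p_{b_j}=O(\eps)$.
\end{lemma}
\begin{proof}
We may assume that $p_g>100(k+1)\eps$, so that $p_f\le p_g/(4(k+1))$ by
Lemma~\ref{lem:positive}. The payoff $u_3(b_{j+1})$ is a convex combination
of $p_f$ and the numbers $p_g/(4l)$ with $j<l\le k$, and so it is at most
$p_g/(4(j+1))$. The comparison at $b_j$ gives $p_g\,p_{b_j}\le4j(j+1)\eps$.
\end{proof}

\begin{lemma}\label{lem:zeta}
We have $V_1\le0.7+O(\eps)$ and $\zeta=O(\eps)$.
\end{lemma}
\begin{proof}
If $p_g\ge1/2$, Lemma~\ref{lem:product} gives $y\le p_{b_1}=O(\eps)$ and
$x\ge1/4$, contradicting Lemma~\ref{lem:deter}. So $p_g<1/2$, and the
comparison at $g$ gives $V_1\le U_1+2\eps\le0.7+O(\eps)$.

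If $p_r\ge0.9$, then $u_2(f)\ge0.18-\eps$. Hence $M_2\ge0.18-\eps$, and
$\zeta=O(\eps)$ by~\eqref{eq:wait}. If $p_r<0.9$, the comparison at $r$ gives
$U_1\ge0.7-10\eps$. By Lemma~\ref{lem:positive} we have
$u_1(f)\le0.7+O(\eps)$, so~\eqref{eq:shares} gives
$U_1\le0.7-0.1\zeta+O(\eps)$. Again $\zeta=O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:xi}
We have $\xi\ge0.01$.
\end{lemma}
\begin{proof}
Suppose that $\xi<0.01$. Since $u_2(f)\le0.2$, we have $U_2\le0.21$, and the
comparison at $c$ gives $p_c=1-O(\eps)$. Moreover,
by~\eqref{eq:guarantee}, \eqref{eq:shares} and Lemma~\ref{lem:zeta},
\[
  \max(0.02,\,0.2p_r)\ge u_2(f)\ge U_2-\zeta-\xi\ge0.15-O(\eps).
\]
Thus $0.2p_r\ge0.15-O(\eps)$, and the comparison at $e$ gives $p_e=O(\eps)$.
It follows that $V_1\ge(1+0.7)/2-O(\eps)$, contradicting
Lemma~\ref{lem:zeta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:xi} gives $\rho\le100x\le100p_g$. Together with
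Lemma~\ref{lem:deter} it also gives $x<10y$, so $\rho\le1000y$. By
Lemma~\ref{lem:product},
\[
  \rho^{k+1}\le(100p_g)^k\cdot1000y
  =1000\cdot100^k\prod_{j=1}^k\bigl(p_g\,p_{b_j}\bigr)=O(\eps^k).
\]
Lemmas~\ref{lem:positive} and~\ref{lem:zeta} now yield
$0<p_h=\zeta\rho=O(\eps^{2-1/(k+1)})$.
\end{proof}

\section{Stationary $\eps$-Nash equilibria}

We turn to an arbitrary game as in Theorem~\ref{thm:upper}, and put
\[
  \theta=\eps/2,\qquad \beta=\delta m^{-n},\qquad L=(n+1)d,\qquad
  K=2Ld\,\beta^{-L},\qquad \tau=\theta^2/K .
\]
In the profile we construct, a player who cannot win with probability
$\theta$ from the current state randomizes uniformly. A player who can do
better than $\theta$ errs with probability at most $\tau$. The main task is to
show that these errors do not accumulate.

For a stationary profile $\sigma$, let $P$ be its transition matrix, let
$u_i(s)$ be the payoff of Player~$i$ from $s$, and let $v_i(s)$ be the
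supremum of the payoffs that Player~$i$ can obtain from $s$ against
$\sigma_{-i}$. Against $\sigma_{-i}$, Player~$i$ minimizes a reachability
probability in a finite Markov decision process. We use two standard
facts~\cite[Section~10.6.1]{BK}. First, a single pure stationary strategy
attains $v_i(s)$ for all $s$. Second, $v_i=0$ outside $G_i$, and
\begin{equation}\label{eq:bellman}
  v_i(s)=\max_{a_i\in A_i(s)}\ \sum_t q(t\mid s,a_i,\sigma_{-i})\,v_i(t)
  \qquad\text{for } s\in G_i .
\end{equation}
At any state $s$, whether in $G_i$ or not, we call an action \emph{best} if it
maximizes the sum in~\eqref{eq:bellman}. A profile is \emph{fully mixed} if
every action has positive probability.

\subsection{Reduced games}

A set of states is \emph{closed} if no action profile leads out of it with
positive probability. Let $I$ be a possibly empty set of players. A non-empty
set $C$ of states is a \emph{shelter} for $I$ if $C\subseteq G_i$ for all
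$i\in I$, and there are actions $a_i(s)$, for $i\in I$ and $s\in C$, that keep
the next state in $C$ whatever the other players do. A game is \emph{reduced}
if all its shelters are closed.

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem~\ref{thm:upper} for reduced games.
\end{lemma}
\begin{proof}
Let $C$ be a shelter for $I$ that is not closed. For all $i\in I$ and
$s\in C$, delete every action of Player~$i$ at $s$ except $a_i(s)$. This makes
$C$ closed, so at least one action is deleted.

Let $\sigma$ be a stationary profile of the smaller game. Its payoffs are the
same in both games, and we claim that so are the values $v_i$. For
$i\notin I$ the decision problem against $\sigma_{-i}$ is unchanged. For
$i\in I$, take any strategy in the original game and change it to play
$a_i(s)$ at all $s\in C$. Play is unaffected until it enters $C$. From then on
it stays in $C\subseteq G_i$, because the other members of $I$ also use their
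shelter actions. So the change does not decrease the payoff of Player~$i$,
and the claim follows.

Repeating this step leads to a reduced game. The parameters $n,d,m,\delta$
remain valid for it, and each of its stationary profiles that is an
$\eps$-Nash equilibrium from every state has the same property in the
original game.
\end{proof}

From now on the game is reduced.

\begin{lemma}\label{lem:recurrent}
If $\sigma$ is fully mixed, then $u_i(s)=v_i(s)$ for every player $i$ and
every recurrent state $s$ of~$P$.
\end{lemma}
\begin{proof}
The recurrent class $R$ of $s$ is a minimal non-empty closed set. If
$R\subseteq G_i$, then $u_i(s)=v_i(s)=1$. Suppose that $R\not\subseteq G_i$
and $v_i(s)>0$. The Markov chain given by $\sigma_{-i}$ and a pure stationary
best reply then has a recurrent class $C\subseteq R\cap G_i$. Since
$\sigma_{-i}$ is fully mixed, $C$ is a shelter for $\{i\}$. So $C$ is closed,
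contradicting the minimality of $R$. Hence $u_i(s)=v_i(s)=0$ when
$R\not\subseteq G_i$.
\end{proof}

\subsection{The strategy profile}

\begin{lemma}\label{lem:fixed}
There is a stationary profile $\sigma$ such that, for all players $i$ and
states $s$:
\begin{enumerate}
\item[(a)] every action of Player~$i$ at $s$ has probability at least
  $\tau/m$, and some best action has probability at least $1/m$;
\item[(b)] if $v_i(s)<\theta$, then Player~$i$ randomizes uniformly at $s$;
\item[(c)] if $v_i(s)>\theta$, then $(Pv_i)(s)\ge v_i(s)-\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the compact convex set of stationary profiles that give each
action in $A_i(s)$ probability at least $\tau/|A_i(s)|$. The values $v_i(s)$
are continuous on $\Sigma$. Indeed, fix a pure stationary strategy of
Player~$i$. The set of possible transitions is then the same for all
$\sigma\in\Sigma$, so the probabilities of reaching $S\setminus G_i$ are given
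by a non-singular linear system whose coefficients are continuous in
$\sigma$. The value $v_i(s)$ is a maximum over finitely many such strategies.

Define
\[
  \Lambda(v)=\begin{cases}
    \{1\} & \text{if } v<\theta,\\
    [\tau,1] & \text{if } v=\theta,\\
    \{\tau\} & \text{if } v>\theta .
  \end{cases}
\]
For $\sigma\in\Sigma$, let $\Phi(\sigma)$ consist of the stationary profiles
$\sigma'$ with the following property. For all $i$ and $s$ there is
$\lambda\in\Lambda(v_i(s))$ such that $\sigma'$ gives each action in $A_i(s)$
probability at least $\lambda/|A_i(s)|$, with equality for every action that
is not best. Values and best actions are taken with respect to $\sigma$.

Each $\Phi(\sigma)$ is a non-empty convex subset of $\Sigma$. The graph of
$\Phi$ is closed, because $\Lambda$ has a compact graph over $[0,1]$, the
values are continuous, and an action that is not best at $\sigma$ is not best
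near $\sigma$. By Kakutani's theorem~\cite{Kakutani} there is a profile
$\sigma\in\Phi(\sigma)$.

Property~(a) holds since $\sigma\in\Sigma$ and the largest probability at $s$
is attained by a best action. Property~(b) is the case $\lambda=1$. If
$v_i(s)>\theta$, then $s\in G_i$ and the best actions have total probability
at least $1-\tau$. So~\eqref{eq:bellman} gives
$(Pv_i)(s)\ge(1-\tau)v_i(s)$, which implies~(c).
\end{proof}

We fix such a profile $\sigma$. Transience and recurrence refer to its Markov
chain $X_0,X_1,\dots$.

\subsection{The duration of play}

\begin{lemma}\label{lem:time}
From every initial state, the expected time to reach a recurrent state is at
most $K/\theta$.
\end{lemma}
\begin{proof}
Fix an initial state. For a transient state $s$, let $N(s)$ be the expected
number of visits to $s$. The expected time in question is
$D=\sum_sN(s)<\infty$. Suppose that $D>K/\theta$. Then
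\begin{equation}\label{eq:gamma}
  \gamma:=\tau+\frac1D<\frac{2\theta}{K}=\frac{\theta\beta^L}{Ld}.
\end{equation}
We shall find a shelter consisting of transient states. Write
$w^+=\max(w,0)$.

\medskip\noindent
\emph{Step 1: values rarely rise.}
Let $z\ge\theta$ and $\varphi=(v_i-z)^+$. Then $P\varphi-\varphi\ge-\tau$ at
every state. This is trivial where $v_i\le z$, and follows from~(c)
elsewhere. The sum $\sum_sN(s)(P\varphi-\varphi)(s)$ over transient states is
the expected change of $\varphi$ until a recurrent state is reached, so it is
at most~$1$. Each of its terms is therefore at most $1+\tau D=\gamma D$. For a
transient state $s$ with $N(s)>0$, we choose $z=\max(\theta,v_i(s))$ and get
\begin{equation}\label{eq:rise}
  \sum_tP(s,t)\,(v_i(t)-z)^+\le\frac{\gamma D}{N(s)} .
\end{equation}

\medskip\noindent
\emph{Step 2: under best actions, values cannot fall far below $\theta$.}
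For all $i$ and $s$, fix a best action $a_i(s)$ of probability at least $1/m$,
and put $\Delta_i(s)=(\theta-v_i(s))^+$. For a set of players $I$, call
$(s,t)$ an \emph{$I$-step} if $q(t\mid s,a)>0$ for some action profile $a$
with $a_i=a_i(s)$ for all $i\in I$.

Let $(s,t)$ be an $I$-step, where $s$ is transient, $N(s)>0$, and
$v_j(s)<\theta$ for all $j\notin I$. By~(b), the witnessing action profile
has probability at least $m^{-n}$, so $P(s,t)\ge\beta$. We claim that
\begin{equation}\label{eq:fall}
  \beta\,\Delta_i(t)\le\Delta_i(s)+\frac{\gamma D}{N(s)}
  \qquad\text{for all } i\in I \text{ with } s\in G_i .
\end{equation}
Let $Q(t')$ be the probability that at $s$ Player~$i$ chooses $a_i(s)$ and the
next state is $t'$. Then $Q(t')\le P(s,t')$ and $Q(t)\ge\beta$.
By~\eqref{eq:bellman}, the $Q$-weighted average of $v_i$ is $v_i(s)$. With
$z=\max(\theta,v_i(s))$ this gives
$\sum_{t'}Q(t')(z-v_i(t'))\le z-v_i(s)=\Delta_i(s)$. Hence
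\[
  \beta\,\Delta_i(t)\le\sum_{t'}Q(t')(z-v_i(t'))^+
  \le\Delta_i(s)+\sum_{t'}Q(t')(v_i(t')-z)^+ ,
\]
and~\eqref{eq:fall} follows from~\eqref{eq:rise}.

\medskip\noindent
\emph{Step 3: short walks are transient and safe.}
Choose a transient state $s_0$ with $N(s_0)\ge D/d$. For a sequence of states
$s_0,\dots,s_k$, let $I_l$ be the set of players whose value is at least
$\theta$ at one or more of $s_0,\dots,s_l$. Call the sequence a \emph{walk}
if $(s_l,s_{l+1})$ is an $I_l$-step for every $l<k$. We claim that for every
walk with $k\le L$ the state $s_k$ is transient, and
\begin{equation}\label{eq:walk}
  N(s_k)\ge\beta^kD/d,\qquad
  \beta^k\Delta_i(s_k)\le kd\gamma\quad\text{for all } i\in I_k .
\end{equation}
By~\eqref{eq:gamma}, the second inequality implies $\Delta_i(s_k)<\theta$.
Thus $v_i(s_k)>0$, and so $s_k\in G_i$, for all $i\in I_k$.

The claim is clear for $k=0$. Suppose that it holds for some $k<L$, and
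extend the walk by $s_{k+1}$. Players outside $I_k$ have value below $\theta$
at $s_k$, so Step~2 applies. The expected number of transitions from $s_k$ to
$s_{k+1}$ is at least $\beta^{k+1}D/d>2L/\theta>1$. A play contains at most
one transition from a transient to a recurrent state. So $s_{k+1}$ is
transient, and $N(s_{k+1})\ge\beta^{k+1}D/d$. For $i\in I_k$,
inequality~\eqref{eq:fall} gives
\[
  \beta^{k+1}\Delta_i(s_{k+1})\le\beta^k\Delta_i(s_k)+d\gamma
  \le(k+1)d\gamma .
\]
For $i\in I_{k+1}\setminus I_k$ we have $\Delta_i(s_{k+1})=0$. This proves
the claim.

\medskip\noindent
\emph{Step 4: the shelter.}
Among the walks with $k\le d\,|I_k|$, which include the walk with $k=0$,
choose one that maximizes $|I_k|$. Put $I=I_k$, and let $C$ be the set of
states reachable from $s_k$ by zero or more $I$-steps. Each state of $C$ is
reachable by fewer than $d$ such steps.

No player outside $I$ has value at least $\theta$ at a state of $C$.
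Otherwise a shortest path of $I$-steps to such a state would extend our walk
to one of length at most $d(|I|+1)$ with a larger set of players,
contradicting our choice. Consequently every state of $C$ ends a walk of
length at most $nd+d=L$ whose final set of players is~$I$. By Step~3, all
states of $C$ are transient and lie in $G_i$ for all $i\in I$.

Thus $C$ is a shelter for $I$, and it is closed because the game is reduced.
But a non-empty closed set contains a recurrent state, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a player $i$ and an initial state $s$. Let $\nu$ be the first time at
which the state is recurrent or satisfies $v_i\le\theta$. By
Lemma~\ref{lem:time} we have $\E\nu\le K/\theta$. Property~(c) applies at all
times before $\nu$, so
\[
  \E\,v_i(X_\nu)\ge v_i(s)-\tau\,\E\nu\ge v_i(s)-\theta .
\]
By Lemma~\ref{lem:recurrent} and the definition of $\nu$, we have
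$u_i(X_\nu)\ge v_i(X_\nu)-\theta$. All states visited before time $\nu$ lie in
$G_i$, so the strong Markov property gives
\[
  u_i(s)=\E\,u_i(X_\nu)\ge v_i(s)-2\theta=v_i(s)-\eps .
\]
Hence $\sigma$ is an $\eps$-Nash equilibrium from every state. By~(a) its
patience is at most $m/\tau=4mK/\eps^2$, which is the stated bound.
\end{proof}

\section{Conclusion and Further Problems}

In finite stay-in-a-set games, memory is needed only for exact equilibria.
Moreover, $2$ is the least exponent $\alpha$ such that every such game has
stationary $\eps$-Nash equilibria of patience $O(\eps^{-\alpha})$. This
remains the least exponent for three-player turn-based games.

Our lower bound uses one more player than the example in~\cite{HR}, and we do
not know whether patience $O(1/\eps)$ always suffices for two players. We
also do not know whether a single game can require patience of order
$\eps^{-2}$, since the exponents in Theorem~\ref{thm:lower} only
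approach~$2$. Finally, Secchi and Sudderth~\cite{SS} obtained $\eps$-Nash
equilibria for countably many states, whereas our bound on the duration of
play depends on finiteness. Can the equilibria be taken stationary in that
setting as well?

\end{document}
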